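\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Converse to Schwartz' Theorem\\ and the Existence of Qualitatively Robust Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does the large sample behavior of a posterior distribution survive a small error in the prior? Which models have a prior for which it does so at every parameter value? We study these questions for i.i.d.\ sampling in dominated, identifiable models, with no smoothness or compactness assumptions. At a parameter value which is neither an atom of the prior nor isolated in Kullback-Leibler divergence, we prove that Schwartz' two sufficient conditions for consistency, Kullback-Leibler support and the existence of uniformly consistent tests, are {\em necessary and sufficient} for qualitative robustness to total variation perturbations of the prior. When no parameter value is isolated in this sense, the everywhere consistent priors are comeager in total variation if some prior is robust at every parameter value, and meager otherwise. For a closed convex set of densities, with posteriors compared in the weak topology, the first alternative holds if and only if the model has finite Shannon capacity.
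\end{abstract}

\section{Introduction and motivations}
A prior that has been elicited, truncated or discretized is never exactly the prior that was intended. For a fixed data set the effect of such an error can be bounded, but the bounds deteriorate as the data become informative \cite{Sprungk}. To describe what happens as the sample grows, Owhadi and Scovel \cite{OS} extended the qualitative robustness of Hampel \cite{Hampel} and Cuevas \cite{Cuevas} to perturbations of the prior. They showed that robustness cannot hold uniformly over the priors having Kullback-Leibler support at the truth, nor uniformly over a parameter space which is not totally bounded, and concluded that the prior must be chosen with care if it is to be both consistent and robust. Two questions remain. Which priors are robust at a given parameter value? And when can a prior be chosen that is consistent and robust at all of them?

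The first question leads back to Schwartz' theorem \cite{Schwartz}, which derives consistency from (a) positive prior mass on Kullback-Leibler neighborhoods and (b) the existence of uniformly consistent tests. Neither hypothesis is necessary for consistency. Kleijn and Zhao \cite{KleijnZhao} and Kleijn \cite{Kleijn} obtain it without (a). Barron \cite{Barron88}, assuming (a), shows that exponentially fast consistency is equivalent to a version of (b) that ignores sets of exponentially small prior mass; see \cite{BSW,BarilettoWalker} for more on inconsistency under (a). On the other hand, examples show that consistency can be fragile. Freedman and Diaconis \cite{FD} destroy it by mixing a Dirichlet prior with a point mass (see also Linero \cite{Linero}), and the counterexample of Barron, Schervish and Wasserman \cite{BSW} mixes a regular parametric prior with one on rapidly oscillating densities.

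Our results show that this fragility is the rule. For dominated, identifiable i.i.d.\ models we prove the following.
\begin{enumerate}
\item[(1)] At a parameter value which is not an atom of the prior and is not Kullback-Leibler isolated, the inference is robust to total variation perturbations of the prior if and only if (a) and (b) both hold. If either fails, arbitrarily small perturbations drive the posterior almost surely out of a fixed neighborhood of the truth (Theorem \ref{thm_converse}). There is a similar characterization for Prokhorov perturbations (Theorem \ref{thm_prokhorov}).
\item[(2)] If no parameter value is Kullback-Leibler isolated, then either the generic prior is consistent and robust everywhere, or no prior is robust everywhere and the generic prior is inconsistent somewhere (Theorem \ref{thm_generic}). Genericity refers to Baire category in total variation. Freedman's theorem \cite{Freedman} on generic inconsistency concerns the weak topology and the model of all distributions on the integers. Here we determine which models fall on which side.
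\item[(3)] A closed convex set of densities, with the weak topology, has a prior which is consistent and robust at every point if and only if its Shannon capacity is finite. With the total variation topology it must in addition be compact (Theorem \ref{thm_convex}). In particular, there are compact well-specified models with no such prior, so total boundedness does not suffice for the selection envisaged in \cite[Sec.~5.1]{OS}.
\end{enumerate}
These results are derived from Theorem \ref{thm_tolerance}, which expresses the error that a prior can tolerate as the prior mass of a Kullback-Leibler ball. In the compact setting of Berk \cite{Berk} the radius of this ball is a minimal Kullback-Leibler divergence. In general it is a testing exponent, which can be strictly smaller, and our main tool is an almost sure version of Stein's lemma for an arbitrary composite alternative in a dominated model (Theorem \ref{thm_stein}).

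\section{Qualitative Robustness with Respect to the Prior}
\label{sec_setting}
We adopt the setting of \cite{OS}. The sample space $X$ and the parameter space $(\Theta,d)$ are Borel subsets of Polish metric spaces, and $\M(\cdot)$ denotes the Borel probability measures. We write $d_{Pr}$ for the Prokhorov metric and $d_{tv}(\pi,\pi')=\sup_A|\pi(A)-\pi'(A)|$, so that $d_{Pr}\le d_{tv}$. Throughout, the model $\theta\mapsto P_\theta\in\M(X)$ is measurable and dominated by a $\sigma$-finite measure $\lambda$, and $p(x|\theta)$ are jointly measurable densities. The model is {\em identifiable} if it is injective. Unlike \cite{OS}, we do not assume that it is an open map onto its image.

The data $x_1,x_2,\dots$ are i.i.d.\ with distribution $\mu\in\M(X)$, and $\E$ and ``a.s.'' refer to $\mu^\infty$. Enlarging $\lambda$, we may assume that $\mu\ll\lambda$. Let $X_\mu:=\{d\mu/d\lambda>0\}$, and let $f_\theta:=p(\cdot|\theta)/(d\mu/d\lambda)$ on $X_\mu$ and $f_\theta:=0$ elsewhere. For $\theta\in\Theta$ and a finite measure $\sigma$ on $\Theta$ put
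\[
L_n(\theta):=\prod_{i=1}^n f_\theta(x_i),\qquad L_n(\sigma):=\int L_n(\theta)\,\sigma(d\theta).
\]
Since $\int f_\theta\,d\mu\le1$, the sequence $L_n(\sigma)$ is a nonnegative supermartingale with $\E L_n(\sigma)\le\sigma(\Theta)$. Writing $\pi|_A$ for the unnormalized restriction of a prior $\pi$ to $A$, its posterior is
\[
\pi_n(A)=L_n(\pi|_A)/L_n(\pi).
\]
Where the denominator vanishes any measurable version may be used. None of our assertions depends on that choice.

The posterior is a random element of $(\M(\Theta),d_{Pr})$. As in \cite{OS}, two such elements are compared in the Ky Fan metric
\[
\alpha_\mu(Z,W):=\inf\bigl\{\epsilon\ge0:\ \mu^\infty(d_{Pr}(Z,W)>\epsilon)\le\epsilon\bigr\}.
\]
Let $V_\epsilon(\theta):=\{\theta':d(\theta',\theta)\ge\epsilon\}$.

\begin{defn}
\label{def_robust}
Let $\theta\in\Theta$ and $\mu=P_\theta$. A prior $\pi$ is
\begin{itemize}
\item {\em consistent at $\theta$} if $\pi_n(V_\epsilon(\theta))\to0$ a.s.\ for every $\epsilon>0$;
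\item {\em robust at $\theta$} if for every $\epsilon>0$ there is a $\delta>0$ such that
\[
d_{tv}(\pi,\pi')<\delta\quad\Longrightarrow\quad\limsup_n\alpha_\mu(\pi_n,\pi'_n)\le\epsilon;
\]
\item {\em brittle at $\theta$} if there is an $\epsilon>0$ such that, for every $\delta>0$, some prior $\pi'$ with $d_{tv}(\pi,\pi')<\delta$ satisfies $\pi'_n(V_\epsilon(\theta))\to1$ a.s.
\end{itemize}
We say that $\pi$ is {\em robust for all $n$} if $\limsup_n$ can be replaced by $\sup_n$, and {\em Prokhorov robust} if $d_{tv}$ can be replaced by $d_{Pr}$.
\end{defn}

Robustness at $\theta$ is the qualitative robustness of \cite[Sec.~2]{OS} for a fixed data generating distribution, with all priors admissible. The version for all $n$ corresponds to Hampel's original requirement. In both, $\delta$ may depend on $\pi$ and $\theta$. The Hellinger metric on priors gives the same notions as $d_{tv}$.

\section{Schwartz' Conditions and Stein's Lemma}
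Let $K$ denote the Kullback-Leibler divergence, and abbreviate $K(\mu,\theta):=K(\mu,P_\theta)$ and $K(\theta,\theta'):=K(P_\theta,P_{\theta'})$. Since $K(\mu,\theta)=-\int\log f_\theta\,d\mu$ and $(\log f_\theta)^+\le f_\theta$, the strong law of large numbers gives
\begin{equation}
\label{eq_slln}
n^{-1}\log L_n(\theta)\to-K(\mu,\theta)\quad\text{a.s.}
\end{equation}
Let $K_\eta(\theta):=\{\theta':K(\theta,\theta')\le\eta\}$. We say that $\mu$ is {\em testable against} $V\subset\Theta$ if there are measurable $\phi_n:X^n\to[0,1]$ with $\int\phi_n\,d\mu^n\to1$ and $\sup_{\theta\in V}\int\phi_n\,dP_\theta^n\to0$. Schwartz' conditions at $\theta$ are:
\begin{itemize}
\item[(KL)] $\pi(K_\eta(\theta))>0$ for every $\eta>0$.
\item[(T)] $P_\theta$ is testable against $V_\epsilon(\theta)$ for every $\epsilon>0$.
\end{itemize}
It is classical that $P_\theta$ is testable against the complement of any weak neighborhood of $P_\theta$: apply Hoeffding's inequality to finitely many bounded continuous functions. Hence (T) holds under the openness assumption of \cite{OS}.

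The strength of the best tests is measured by the {\em Stein exponent}
\begin{equation}
\label{def_S}
S(\mu,V):=\sup\ \frac1m\int\log h\,d\mu^m\ \in[0,\infty].
\end{equation}
The supremum is over all $m\ge1$ and all bounded measurable $h:X^m\to[0,\infty)$ which are {\em admissible for $V$}, meaning that $\int h\,dP_\theta^m\le1$ for every $\theta\in V$. The exponent decreases as $V$ grows, and $S(\mu,\emptyset)=\infty$. The next theorem identifies it as the slowest exponential rate at which the marginal likelihood of a prior on $V$ can decay.

\begin{thm}
\label{thm_stein}
Let $\mu\in\M(X)$, let $V\subset\Theta$ be measurable and nonempty, and let $S:=S(\mu,V)$.
\begin{enumerate}
\item[(i)] For every $c<S$,
\[
\lim_{N\to\infty}\ \sup_{\nu}\ \mu^\infty\bigl(L_n(\nu)>e^{-cn}\text{ for some }n\ge N\bigr)=0,
\]
where $\nu$ ranges over the measures on $V$ of mass at most $1$.
\item[(ii)] If $S<\infty$, there is a countably supported prior $\nu$ on $V$ with $n^{-1}\log L_n(\nu)\to-S$ a.s.
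\item[(iii)] $S\le\inf_{\theta\in V}K(\mu,\theta)$, with equality when $\{P_\theta:\theta\in V\}$ is weakly compact.
\item[(iv)] $S>0$ if and only if $\mu$ is testable against $V$.
\end{enumerate}
\end{thm}

Parts (i), (iii) and (iv) follow from standard arguments, and the substance is in (ii). Its proof uses, at each sample size, an approximate reverse information projection, an idea taken from Li \cite{Li} and Larsson, Ramdas and Ruf \cite{LRR}. The logarithms of these projections are nearly additive in the sample, in the one-sided sense of Kingman's ergodic theorem, and exchangeability then gives almost sure convergence. That composite exponents can be strictly smaller than the worst simple one was observed by Mosonyi, Szil\'agyi and Weiner \cite{MSW}. Corollary \ref{cor_densities} rests on an example of this.

\section{Main Results}
We begin with the size of the error that a prior can tolerate. The model need not be identifiable or well specified here.

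\begin{thm}
\label{thm_tolerance}
Let $\pi\in\M(\Theta)$ and $\mu\in\M(X)$, let $V\subset\Theta$ be measurable, and let $S:=S(\mu,V)$.
\begin{enumerate}
\item[(i)] If $0\le\delta<\pi\{\theta:K(\mu,\theta)<S\}$, there is a $c>0$ such that
\[
\lim_{N\to\infty}\ \sup_{\pi':\,d_{tv}(\pi,\pi')\le\delta}\mu^\infty\bigl(\pi'_n(V)>e^{-cn}\text{ for some }n\ge N\bigr)=0.
\]
\item[(ii)] If $S<\infty$ and $\delta>\pi\{\theta:K(\mu,\theta)\le S\}$, there is a prior $\pi'$ with $d_{tv}(\pi,\pi')<\delta$ such that $\pi'_n(V)\to1$ a.s.
\end{enumerate}
In both cases $L_n(\pi')>0$ for all $n$, a.s.
\end{thm}

\begin{rmk}
The two thresholds coincide unless $\pi$ charges the level set $\{K(\mu,\cdot)=S\}$, and we make no claim between them. From this point of view, the non-robustness theorems of \cite[Sec.~4]{OS} show that the tolerance has infimum zero over certain classes of priors or of parameter values. It may still be positive for each member of the class, and we now determine when it is.
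\end{rmk}

Call $\theta$ {\em Kullback-Leibler isolated} if $\inf_{\theta'\ne\theta}K(\theta,\theta')>0$. This is a property of the model alone. No point of a convex model with at least two elements is Kullback-Leibler isolated, because
\begin{equation}
\label{eq_mix}
K\bigl(P,(1-t)P+tP'\bigr)\le-\log(1-t),\qquad 0\le t<1.
\end{equation}

\begin{thm}[Converse to Schwartz' theorem]
\label{thm_converse}
Suppose that the model is identifiable and that $\theta$ is not Kullback-Leibler isolated. For every prior $\pi$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\pi$ is robust at $\theta$ for all $n$.
\item[(b)] $\pi$ is robust at $\theta$.
\item[(c)] $\pi$ is not brittle at $\theta$.
\item[(d)] Either $\pi(\{\theta\})>0$, or both {\rm(KL)} and {\rm(T)} hold at $\theta$.
\end{enumerate}
These conditions imply that $\pi$ is consistent at $\theta$.
\end{thm}

Thus, at such a $\theta$ and in the absence of an atom there, any consistency that is not covered by Schwartz' original theorem is destroyed by an arbitrarily small change of the prior. In the nonparametric case no side condition is needed.

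\begin{cor}
\label{cor_densities}
Let $\Theta$ be the set of all absolutely continuous distributions on $\R$, let $\pi$ be any prior and let $\theta\in\Theta$. If $d=d_{Pr}$, then $\pi$ is robust at $\theta$ if and only if {\rm(KL)} holds at $\theta$. If $d=d_{tv}$, then $\pi$ is robust at $\theta$ if and only if $\pi(\{\theta\})>0$.
\end{cor}

A discretization, or the numerical solution of a PDE through which the prior is pushed forward, moves mass by small distances. It is then small in the Prokhorov metric but usually not in total variation. The next result says how strong the metric $d$ must be for all such errors to be harmless. Interiors are taken in $(\Theta,d)$.

\begin{thm}
\label{thm_prokhorov}
Suppose that the model is identifiable and that $\theta$ is neither Kullback-Leibler isolated nor isolated in $(\Theta,d)$. Then $\pi$ is Prokhorov robust at $\theta$ if and only if {\rm(T)} holds at $\theta$ and $\pi(\operatorname{int}K_\eta(\theta))>0$ for every $\eta>0$.
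\end{thm}

We turn to the selection of the prior. Meager and comeager refer to the complete metric space $(\M(\Theta),d_{tv})$.

\begin{thm}
\label{thm_generic}
Suppose that the model is identifiable and has no Kullback-Leibler isolated point. The following are equivalent.
\begin{enumerate}
\item[(a)] Some prior is robust at every $\theta$.
\item[(b)] Some prior satisfies {\rm(KL)} at every $\theta$, and {\rm(T)} holds at all but countably many $\theta$.
\item[(c)] The priors which are consistent and robust at every $\theta$ form a comeager set.
\item[(d)] The priors which are consistent at every $\theta$ form a non-meager set.
\end{enumerate}
In {\rm(d)}, almost sure consistency may be replaced by consistency in probability.
\end{thm}

For convex models condition (b) can be made explicit. By a {\em closed convex model} we mean a convex, $d_{tv}$-closed set $\Theta\subset\M(X)$ with at least two elements, dominated by $\lambda$, with $P_\theta=\theta$. It is Polish under $d_{tv}$. By the Lusin-Souslin theorem \cite[Thm.~15.1]{Kechris} it also fits Section \ref{sec_setting} under $d_{Pr}$, with the same Borel sets. Its {\em Shannon capacity} is
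\[
C(\Theta):=\sup_\nu I(\nu),\qquad I(\nu):=\int K(P_\theta,P_\nu)\,\nu(d\theta),\qquad P_\nu:=\int P_\theta\,\nu(d\theta),
\]
where $\nu$ ranges over the finitely supported priors. This is the largest amount of information that one observation can carry about the parameter.

\begin{thm}
\label{thm_convex}
Let $\Theta$ be a closed convex model.
\begin{enumerate}
\item[(i)] For $d=d_{Pr}$, some prior is consistent and robust at every $\theta$ if and only if $C(\Theta)<\infty$.
\item[(ii)] For $d=d_{tv}$, some prior is consistent and robust at every $\theta$ if and only if $C(\Theta)<\infty$ and $\Theta$ is $d_{tv}$-compact.
\item[(iii)] If $C(\Theta)=\infty$, then for every prior $\pi$ the following holds at all $\theta$ in a $d_{tv}$-comeager subset of $\Theta$. For any $\theta'\in\Theta$, $t\in(0,1)$ and $\delta>0$, some prior $\pi'$ with $d_{tv}(\pi,\pi')<\delta$ satisfies $\pi'_n(\{t\theta+(1-t)\theta'\})\to1$, $P_\theta^\infty$-a.s.
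\end{enumerate}
\end{thm}

The role of capacity is related to Kieffer's \cite{Kieffer} characterization of the sources on a countable alphabet that admit weakly universal codes, which also asks for one reference distribution serving all of them.

\section{Mechanisms generating brittleness}
The perturbation in Theorem \ref{thm_tolerance}(ii) has two parts. First it removes the Kullback-Leibler ball, together with a further set of arbitrarily small mass. The second removal is needed because the marginal likelihood of infinitely many poor parameter values can decay more slowly than the likelihood of any one of them. Once they are trimmed to a set controlled by finitely many tests, this cannot happen. Then the perturbation adds a little of the prior $\nu$ of Theorem \ref{thm_stein}(ii), whose marginal likelihood eventually dominates that of everything left. Condition (KL) says that the ball is costly to remove, and (T) says that its radius is positive.

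When (T) fails, nothing has to be removed. The following proposition extends the mechanism of \cite{BSW} to an arbitrary model and prior. Its perturbations satisfy $K(\pi,\pi')\le-\log(1-s)$, so accuracy in this divergence gives no protection either.

\begin{prop}
\label{prop_contamination}
Suppose that the model is identifiable, that $\pi(\{\theta\})=0$, and that $P_\theta$ is not testable against a measurable set $V$. Then there is a prior $\nu$ on $V$ such that, for every $s\in(0,1)$, the prior $\pi'=(1-s)\pi+s\nu$ satisfies $\pi'_n(V)\to1$, $P_\theta^\infty$-a.s.
\end{prop}

To see the effect of capacity, consider for $a>0$ the moment class
\[
\Theta_a:=\Bigl\{P\in\M(\{1,2,\dots\}):\ \sum_kP(k)(\log k)^a\le1\Bigr\}.
\]
It is convex, closed and tight, hence compact, and its weak and total variation topologies agree. It satisfies all the assumptions of \cite[Cor.~3.1]{OS}. If $a\ge1$, then $Q(k)=1/(k(k+1))$ gives $K(P,Q)\le\sum_kP(k)\log(2k^2)\le2+\log2$, and the capacity is finite by Lemma \ref{lem_capacity}. If $a<1$, let $t=(\log(N+1))^{-a}$ with $N\geq 2$, and let $\nu$ be uniform on the $N$ distributions $(1-t)\delta_1+t\delta_k$, $2\le k\le N+1$. Then $I(\nu)=t\log N\to\infty$. Therefore {\em $\Theta_a$ has a prior that is robust at every point if and only if $a\ge1$}.

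The two topologies in Theorem \ref{thm_convex} do lead to different answers. The densities on $[0,1]$ bounded by $2$ have capacity at most $\log2$ and are not $d_{tv}$-compact, so they admit an everywhere robust prior for $d_{Pr}$ but not for $d_{tv}$.

Finally, Kullback-Leibler isolated points must be excluded from Theorem \ref{thm_converse}. Let $\Theta=\{0\}\cup\{1/j:j\ge1\}$ and $P_0(k)=2^{-k}$ for $k\ge1$. Obtain $P_{1/j}$ by reducing the mass of $P_0$ at $j$ and renormalizing, with the reduction chosen so that $K(0,1/j)=1+1/j$. Let $\pi$ charge every point except $0$. Then (KL) fails at $0$. But each $V_\epsilon(0)$ is finite, so its Stein exponent exceeds $1$ by Theorem \ref{thm_stein}(iii), and Theorem \ref{thm_tolerance}(i) shows that $\pi$ is robust at $0$.

\subsection{Robustness under contamination of the data}
The framework of \cite{OS} also allows the prior and the data generating distribution to be perturbed together. In a closed convex model, call $\pi$ {\em jointly robust at $\theta$} if for every $\epsilon>0$ there is a $\delta>0$ with the following property. Whenever $d_{tv}(\pi,\pi')<\delta$ and $\mu'=(1-t)\theta+t\theta'$ with $0\le t<\delta$ and $\theta'\in\Theta$, the law of $\pi_n$ under $P_\theta^\infty$ and the law of $\pi'_n$ under $(\mu')^\infty$ are within Prokhorov distance $\epsilon$ for all large $n$. For this notion the alternative is between everywhere and nowhere.

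\begin{prop}
\label{prop_joint}
Let $\Theta$ be a closed convex model with $d=d_{Pr}$. If $C(\Theta)<\infty$, some prior is jointly robust at every $\theta$. If $C(\Theta)=\infty$, no prior is jointly robust at any $\theta$.
\end{prop}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm_stein}}
(i) Choose an admissible $h$ on $X^m$ and $c'$ with $c<c'<m^{-1}\int\log h\,d\mu^m$. Let $H_n$ be the product of $h$ over the first $\lfloor n/m\rfloor$ consecutive blocks of $m$ observations. By the strong law, a.s.\ $H_n\ge e^{c'n}$ for all large $n$. Moreover
\[
\E[L_n(\nu)H_n]\le\int\!\!\int H_n\,dP_\theta^n\,\nu(d\theta)\le1,
\]
so $\mu^\infty(L_n(\nu)H_n>n^2)\le n^{-2}$. Since $H_n$ does not depend on $\nu$, and $n^2e^{-c'n}\le e^{-cn}$ for large $n$, the assertion follows.

\medskip
(ii) {\em Step 1: an approximate projection.} We use Ekeland's principle \cite{Ekeland}: if $J$ is continuous and bounded below on a complete metric space $(D,\rho)$, then some $y_0\in D$ satisfies $J(y)\ge J(y_0)-\rho(y,y_0)$ for all $y\in D$. Let $D$ be the set of countably supported priors on $V$, with $\rho=d_{tv}$. Put $\tau:=e^{-(S+1)}$, fix $n$, and let
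\[
J(\nu):=-\E\log\bigl(L_n(\nu)+\tau^n\bigr).
\]
This function is Lipschitz, and $J\ge-\log2$ by Jensen's inequality. Let $\nu_n$ be the point given by Ekeland's principle and let $G_n:=L_n(\nu_n)+\tau^n$. For $\theta\in V$ and $0<s\le1/2$, the prior $\nu=(1-s)\nu_n+s\delta_\theta$ is within $s$ of $\nu_n$, and $L_n(\nu)+\tau^n\ge(1-s)G_n+sL_n(\theta)$. Hence
\[
\E\ \frac1s\log\Bigl(1-s+s\,\frac{L_n(\theta)}{G_n}\Bigr)\le1.
\]
The integrand is at least $-2$, so Fatou's lemma as $s\downarrow0$ gives
\begin{equation}
\label{eq_numeraire}
\E\bigl[L_n(\theta)/G_n\bigr]\le2,\qquad\theta\in V.
\end{equation}
Thus the bounded function $\mathbf 1_{X_\mu^n}/(2G_n)$ is admissible for $V$. The variable $Z_n:=-n^{-1}\log G_n$ is integrable, since $-G_n/n\le Z_n\le S+1$, and \eqref{def_S} yields
\begin{equation}
\label{eq_mean}
\E Z_n\le S+n^{-1}\log2 .
\end{equation}

{\em Step 2: a reversed supermartingale.} Let $G_n'$ and $Z_n'$ denote $G_n$ and $Z_n$ evaluated at $x_{n+1},\dots,x_{2n}$, and put $R_n:=G_{2n}/(G_nG_n')$. By independence and \eqref{eq_numeraire}, $\E[L_{2n}(\theta)/(G_nG'_n)]\le4$ for every $\theta\in V$. Also $\tau^{2n}\le G_nG_n'$. Therefore $\E R_n\le5$, and
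\[
\tfrac12(Z_n+Z_n')=Z_{2n}+\frac{\log R_n}{2n}\le Z_{2n}+\frac{R_n}{2n}.
\]
Let $\mathcal E_n$ be the $\sigma$-algebra of events invariant under permutations of the first $n$ coordinates. These $\sigma$-algebras decrease, and $Z_n$ is $\mathcal E_n$-measurable because $G_n$ is symmetric. Since $\E[Z_n|\mathcal E_{2n}]=\E[Z_n'|\mathcal E_{2n}]$, we obtain
\[
\E[Z_n|\mathcal E_{2n}]\le Z_{2n}+e_{2n},\qquad e_{2n}:=\frac{\E[R_n|\mathcal E_{2n}]}{2n}\ge0,\qquad\E e_{2n}\le\frac5{2n}.
\]
Fix an integer $b\ge1$, and put $n_k:=b2^k$ and $W_k:=Z_{n_k}-\sum_{j>k}e_{n_j}$. Then $W_k$ is integrable and $\mathcal E_{n_k}$-measurable, and $\E[W_k|\mathcal E_{n_{k+1}}]\le W_{k+1}$.

A reversed supermartingale whose expectations are bounded above converges a.s.\ and in $L^1$ \cite[Sec.~10.6]{Dudley}. By \eqref{eq_mean} this applies to $W_k$. The limit is constant by the Hewitt-Savage zero-one law, and is at most $S$ by \eqref{eq_mean}. Since $\sum_{j>k}e_{n_j}\to0$ a.s., we get $\lim_kZ_{n_k}\le S$ a.s. The term $\tau^n=e^{-n(S+1)}$ in $G_n$ is then negligible, so a.s.
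\begin{equation}
\label{eq_geometric}
\liminf_k\ n_k^{-1}\log L_{n_k}(\nu_{n_k})\ge-S\qquad\text{for every }b\ge1.
\end{equation}

{\em Step 3: one prior for all sample sizes.} Let $\nu:=\sum_{n\ge1}\nu_n/(n(n+1))$. Then \eqref{eq_geometric} holds with $\nu$ in place of $\nu_{n_k}$. By the supermartingale property, $\mu^\infty(L_N(\nu)>N^3L_n(\nu))\le N^{-3}$ for $n\le N$. By the Borel-Cantelli lemma, a.s.\ for all large $N$,
\[
L_n(\nu)\ge N^{-3}L_N(\nu)\qquad\text{for all }n\le N.
\]
Fix an integer $B\geq 1$. For $n\ge B$ choose $k$ with $B2^k\le n<B2^{k+1}$, and let $b=\lceil n/2^k\rceil$ and $N=b2^k$. Then $B\le b\le2B$ and $n\le N\le(1+1/B)n$. As only finitely many values of $b$ occur, it follows that $\liminf_nn^{-1}\log L_n(\nu)\ge-(1+1/B)S$ a.s. Now let $B\to\infty$. The matching upper bound follows from (i).

\medskip
(iii) The inequality follows from (i) with $\nu=\delta_\theta$ and \eqref{eq_slln}. In the compact case we may assume that $S<\infty$. Let $c<\inf_VK(\mu,\cdot)$. By Lemma \ref{lem_trim}(a), finitely many measurable sets of Stein exponent at least $c$ cover $V$. By (i), the prior $\nu$ of (ii) has $\limsup_nn^{-1}\log L_n(\nu)\le-c$ a.s. Hence $S\ge c$.

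\medskip
(iv) If $S>0$, take $c'>0$ in the proof of (i) and let $\phi_n$ be the indicator of $\{H_n\ge e^{c'n}\}$. Then $\int\phi_n\,d\mu^n\to1$, and $\int\phi_n\,dP_\theta^n\le e^{-c'n}$ on $V$. Conversely, suppose only that some $\phi:X^m\to[0,1]$ satisfies
\begin{equation}
\label{eq_margin}
\int\phi\,d\mu^m>\gamma:=\sup_{\theta\in V}\int\phi\,dP_\theta^m .
\end{equation}
For $0<s\le1/2$ the function $h=1+s(\phi-\gamma)$ is admissible and takes values in $[1/2,3/2]$. The derivative of $\int\log h\,d\mu^m$ at $s=0$ is positive, so $S>0$. \qed

\subsection{Proof of Theorem \ref{thm_tolerance}}
(i) Choose $\kappa<S$ such that $B:=\{K(\mu,\cdot)<\kappa\}$ has $a:=\pi(B)-\delta>0$. Let $B_n:=\{\theta\in B:L_n(\theta)\ge e^{-\kappa n}\}$. By \eqref{eq_slln}, Fubini's theorem and dominated convergence, $\pi(B_n)\to\pi(B)$ a.s. Hence a.s., for all large $n$ and simultaneously for all $\pi'$ within $\delta$ of $\pi$,
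\[
L_n(\pi')\ge e^{-\kappa n}\bigl(\pi(B_n)-\delta\bigr)\ge\tfrac a2\,e^{-\kappa n}.
\]
Since $L_n(\pi')=0$ would imply $L_{n'}(\pi')=0$ for all $n'\ge n$, this also gives positivity for all $n$. There is nothing more to prove if $V$ is empty. Otherwise choose $c>0$ with $\kappa+2c<S$, and apply Theorem \ref{thm_stein}(i) to the measures $\pi'|_V$ at the rate $\kappa+2c$.

(ii) Choose $c>S$ with $\pi\{K(\mu,\cdot)\le c\}<\delta$. By Lemma \ref{lem_trim}(b) there is a set $A$ with $\pi(A)>1-\delta$ and $\limsup_nn^{-1}\log L_n(\pi|_A)\le-c$ a.s. Choose $s\in(0,1)$ with $s\pi(A)>1-\delta$. With $\nu$ from Theorem \ref{thm_stein}(ii), put
\[
\pi':=s\,\pi|_A+(1-s\pi(A))\,\nu .
\]
Both $\pi$ and $\pi'$ are at least $s\pi|_A$, so $d_{tv}(\pi,\pi')\le1-s\pi(A)<\delta$. Moreover $L_n(\pi')\ge(1-s)L_n(\nu)>0$ a.s., and
\[
\pi'_n(\Theta\setminus V)\le\frac{L_n(\pi|_A)}{(1-s)L_n(\nu)}\le e^{-(c-S)n+o(n)}\to0\quad\text{a.s.}
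\]
This proves the assertion. \qed

\subsection{Proof of Theorem \ref{thm_converse}}
Here $\mu=P_\theta$. Write $V_\epsilon:=V_\epsilon(\theta)$ and $S_\epsilon(\theta):=S(P_\theta,V_\epsilon(\theta))$. The definition of the Prokhorov metric gives, for every $\sigma\in\M(\Theta)$,
\begin{equation}
\label{eq_pr}
\min\bigl(\epsilon,\sigma(V_\epsilon)\bigr)\le d_{Pr}(\sigma,\delta_\theta)\le\max\bigl(\epsilon,\sigma(V_\epsilon)\bigr).
\end{equation}
Since $L_n(\theta)=1$ a.s., Lemma \ref{lem_trim}(c) and identifiability show that any prior with an atom at $\theta$ is consistent at $\theta$. It is clear that (a) implies (b).

(b)$\Rightarrow$(c). Suppose that $\pi$ is brittle, with constant $\epsilon\le1$. Given $\delta\in(0,1)$, take $\pi'$ as in Definition \ref{def_robust}, and let $\pi'':=(1-\delta/2)\pi+(\delta/2)\delta_\theta$. Both priors are within $\delta$ of $\pi$. By \eqref{eq_pr}, $\liminf_nd_{Pr}(\pi'_n,\pi''_n)\ge\epsilon$ a.s., so $\liminf_n\alpha_\mu(\pi'_n,\pi''_n)\ge\epsilon$. By the triangle inequality $\pi$ is not robust.

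(c)$\Rightarrow$(d). By Theorem \ref{thm_tolerance}(ii), (c) implies that for every $\epsilon>0$
\begin{equation}
\label{eq_star}
\pi\{\theta':K(\theta,\theta')\le S_\epsilon(\theta)\}>0.
\end{equation}
(This is trivial when $S_\epsilon(\theta)=\infty$.) We deduce (d) from \eqref{eq_star}. Given $\eta>0$, choose $\theta'\ne\theta$ with $K(\theta,\theta')\le\eta$ and let $\epsilon=d(\theta,\theta')$. By Theorem \ref{thm_stein}(iii), $S_\epsilon(\theta)\le\eta$, so $\pi(K_\eta(\theta))>0$. This proves (KL). If (T) fails, then $S_\epsilon(\theta)=0$ for some $\epsilon$ by Theorem \ref{thm_stein}(iv). By identifiability, \eqref{eq_star} then says that $\pi(\{\theta\})>0$.

(d)$\Rightarrow$(a). Fix $\epsilon>0$. We claim that there are $N$ and $\delta_0>0$ such that every $\pi'$ within $\delta_0$ of $\pi$ has $L_n(\pi')>0$ a.s.\ for all $n$, and
\begin{equation}
\label{eq_late}
\mu^\infty\bigl(\pi'_n(V_\epsilon)>\epsilon\bigr)\le\epsilon,\qquad n\ge N.
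\end{equation}
Under (KL) and (T) we have $\pi\{K(\theta,\cdot)<S_\epsilon(\theta)\}>0$, and both the claim and the consistency of $\pi$ follow from Theorem \ref{thm_tolerance}(i). If instead $a:=\pi(\{\theta\})>0$ and $\delta_0\le a/2$, then $L_n(\pi')\ge a/2$ and
\[
\pi'_n(V_\epsilon)\le\frac2a\Bigl(L_n(\pi|_{V_\epsilon})+L_n(|\pi'-\pi|)\Bigr).
\]
The first term in the parentheses tends to zero a.s.\ by Lemma \ref{lem_trim}(c), and the second has expectation at most $2\delta_0$. The claim follows from Markov's inequality.

By \eqref{eq_pr} and \eqref{eq_late}, applied to $\pi$ and to $\pi'$, we have $\alpha_\mu(\pi_n,\pi'_n)\le2\epsilon$ for $n\ge N$. For the remaining $n$, the identity
\[
\pi_n(A)-\pi'_n(A)=\frac1{L_n(\pi)}\int\bigl(\mathbf 1_A(\theta')-\pi'_n(A)\bigr)L_n(\theta')\,(\pi-\pi')(d\theta')
\]
gives $d_{Pr}(\pi_n,\pi'_n)\le L_n(|\pi-\pi'|)/L_n(\pi)$. The denominator is a.s.\ positive and does not depend on $\pi'$, while the numerator has expectation at most $2d_{tv}(\pi,\pi')$. Hence $\alpha_\mu(\pi_n,\pi_n')\le2\epsilon$ for all $n<N$ once $d_{tv}(\pi,\pi')$ is small enough. \qed

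\subsection{Proof of Corollary \ref{cor_densities}}
By \eqref{eq_mix}, Theorem \ref{thm_converse} applies at every $\theta$. For $d=d_{Pr}$ condition (T) holds, and an atom at $\theta$ implies (KL). For $d=d_{tv}$ it remains to see that (T) fails at every $\theta$, a known fact (see Barron \cite{Barron89}) with a short proof. If $\theta$ has density $p$, let $\theta_j$ have density proportional to $p(x)(1+\sin jx)$. By the Riemann-Lebesgue lemma the normalizing constants tend to $1$, and $\int\phi\,d\theta_j^n\to\int\phi\,d\theta^n$ as $j\to\infty$ for every $n$ and every bounded measurable $\phi$. Since $|\sin|\ge\sin^2$, we also have $\liminf_jd_{tv}(\theta_j,\theta)\ge1/4$. So $\theta$ is not testable against $V_{1/5}(\theta)$. \qed

\subsection{Proof of Theorem \ref{thm_prokhorov}}
Assume the two conditions and fix $\epsilon>0$. Choose $0<\eta<S_\epsilon(\theta)$. Let $F_\delta$ be the closed set of points whose open $\delta$-ball lies in $K_\eta(\theta)$. As $\delta\downarrow0$ these sets increase to $\operatorname{int}K_\eta(\theta)$, so $\pi(F_\delta)>\delta$ for some $\delta>0$. If $d_{Pr}(\pi,\pi')<\delta$, then $\pi'(K_\eta(\theta))\ge\pi(F_\delta)-\delta>0$. Theorem \ref{thm_tolerance}(i), applied to $\pi'$ with no perturbation, gives $\pi'_n(V_\epsilon)\to0$ a.s. This includes $\pi'=\pi$, so $\limsup_n\alpha_\mu(\pi_n,\pi'_n)\le2\epsilon$ by \eqref{eq_pr}.

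Conversely, suppose that one of the conditions fails. We find an $\epsilon>0$, and priors $\pi^\circ$ arbitrarily close to $\pi$ in $d_{Pr}$, for which \eqref{eq_star} fails. If (T) fails, take $\epsilon$ with $S_\epsilon(\theta)=0$, and obtain $\pi^\circ$ by moving the mass of $\pi$ at $\theta$, if any, to a nearby point. If $\pi(\operatorname{int}K_\eta(\theta))=0$, take $\epsilon$ with $S_\epsilon(\theta)\le\eta$, as in the proof of Theorem \ref{thm_converse}. In this case $\pi$ is carried by the closure of $\Theta\setminus K_\eta(\theta)$. Fix a dense sequence in $\Theta\setminus K_\eta(\theta)$, and obtain $\pi^\circ$ by moving each point to the first member of the sequence within a prescribed small distance.

Theorem \ref{thm_tolerance}(ii), applied to $\pi^\circ$, now gives priors $\pi'$ arbitrarily close to $\pi$ in $d_{Pr}$ with $\pi'_n(V_\epsilon)\to1$ a.s. The argument for (b)$\Rightarrow$(c) in Theorem \ref{thm_converse} shows that $\pi$ is not Prokhorov robust. \qed

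\subsection{Proof of Theorem \ref{thm_generic}}
(a)$\Rightarrow$(b) follows from Theorem \ref{thm_converse}, since a prior has countably many atoms and satisfies (KL) at each of them.

(b)$\Rightarrow$(c). Mixing in atoms at the points where (T) fails, we obtain a prior $\pi^*$ satisfying Theorem \ref{thm_converse}(d) at every $\theta$. Any $\pi$ with $\pi^*\ll\pi$ satisfies it too. Let $O_k$ be the set of priors $\pi$ such that $(\pi^*-M\pi)^+(\Theta)<1/k$ for some $M>0$. This set is open. It is dense, because it contains every prior $(1-s)\pi+s\pi^*$ with $0<s\le1$. Every $\pi\in\bigcap_kO_k$ satisfies $\pi^*\ll\pi$.

(c)$\Rightarrow$(d) is Baire's theorem.

(d)$\Rightarrow$(a). Suppose that (a) fails. We show that the priors which are everywhere consistent in probability form a meager set. For $\epsilon>0$, call $A\subset\Theta$ {\em $\epsilon$-small} if some prior satisfies \eqref{eq_star} at every $\theta\in A$. Taking mixtures shows that countable unions of $\epsilon$-small sets are $\epsilon$-small. If $\Theta$ were $1/k$-small for every $k$, then one prior would satisfy \eqref{eq_star} for all $\theta$ and all $\epsilon$, because $S_\epsilon(\theta)$ is nondecreasing in $\epsilon$. By the proof of Theorem \ref{thm_converse} it would be robust everywhere. So we may fix an $\epsilon$ for which $\Theta$ is not $\epsilon$-small.

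The map $\theta\mapsto p(\cdot|\theta)$ into the separable space $L^1(\lambda)$ is Borel. Its graph is therefore a Borel subset of a Polish space, and so a continuous image of $\N^\N$. Hence there is a surjection $g:\N^\N\to\Theta$ such that $g$ is $d$-continuous and $\omega\mapsto P_{g(\omega)}$ is $d_{tv}$-continuous. For a finite string $u$, let $[u]\subset\N^\N$ be the set of its extensions, and call $u$ {\em large} if $g([u])$ is not $\epsilon$-small. The empty string $u_0$ is large.

We use the Banach-Mazur theorem \cite[Thm.~8.33]{Kechris}. Two players alternately choose decreasing nonempty open subsets of a topological space, and a set is meager if the second player can force the intersection to avoid it. Suppose that in round $k$ we hold a large string $u_{k-1}$ and the first player chooses $O\subset\M(\Theta)$. Pick $\pi\in O$. The set of $\theta$ at which $\pi$ satisfies \eqref{eq_star} is $\epsilon$-small, and so is the union of the sets $g([u])$ over all $u$ that are not large. Hence there is an $\omega\in[u_{k-1}]$, all of whose prefixes are large, such that \eqref{eq_star} fails for $\pi$ at $\theta:=g(\omega)$.

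Let $V:=V_\epsilon(\theta)$ and
\[
D_n(\sigma):=\int(2\cdot\mathbf 1_V(\theta')-1)\prod_{i=1}^np(x_i|\theta')\,\sigma(d\theta').
\]
Where $D_n(\sigma)>0$, the posterior of $\sigma$ is given by Bayes' formula and $\sigma_n(V)>1/2$. By Theorem \ref{thm_tolerance}(ii) there are $\pi'\in O$ and $n\ge k$ with $P_\theta^n(D_n(\pi')>0)>1/2$. The map $\sigma\mapsto D_n(\sigma)$ is continuous from $d_{tv}$ to $L^1(\lambda^n)$, hence continuous in $P^n_\theta$-probability. Also $d_{tv}(P^n_\theta,P^n_{\theta'})\le n\,d_{tv}(P_\theta,P_{\theta'})$. So there are an open set $O'\subset O$ containing $\pi'$, and a prefix $u_k$ of $\omega$ longer than $u_{k-1}$, such that
\[
P_{\theta'}^n\bigl(D_n(\sigma)>0\bigr)>1/2\quad\text{and}\quad d(\theta',\theta)<\epsilon/2\qquad\text{for all }\sigma\in O',\ \theta'\in g([u_k]).
\]
In particular $V\subset V_{\epsilon/2}(\theta')$ for these $\theta'$. We play $O'$.

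The strings $u_k$ determine a point of $\N^\N$. Let $\theta^*$ be its image under $g$. Every prior $\sigma$ in the intersection of the sets played satisfies
\[
P_{\theta^*}^n\bigl(\sigma_n(V_{\epsilon/2}(\theta^*))>1/2\bigr)>1/2
\]
for infinitely many $n$, and so is not consistent in probability at $\theta^*$. \qed

\subsection{Proof of Theorem \ref{thm_convex}}
By \eqref{eq_mix}, Theorem \ref{thm_generic} applies for both metrics. Write $C:=C(\Theta)$.

{\em The case $C=\infty$.} Bounding a mixture from below by each of its two terms gives, for $P,P',Q\in\M(X)$ and $0<t<1$,
\begin{equation}
\label{eq_lower}
K\bigl((1-t)P+tP',Q\bigr)\ge(1-t)K(P,Q)+tK(P',Q)-\log2 .
\end{equation}
For any $Q\in\M(X)$ and $M<\infty$, the set $\{\theta:K(\theta,Q)\le M\}$ is $d_{tv}$-closed by lower semicontinuity. If it had an interior point $\theta_0$ in $\Theta$, then for some $t>0$ it would contain $(1-t)\theta_0+t\theta$ for all $\theta\in\Theta$. By \eqref{eq_lower} we would have $\sup_\theta K(\theta,Q)\le(M+\log2)/t$, and so $C<\infty$ by Lemma \ref{lem_capacity}. Hence $\{\theta:K(\theta,Q)=\infty\}$ is comeager.

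Given a prior $\pi$, apply this to $Q=P_\pi$. If $B:=K_M(\theta)$ has $\pi(B)>0$, then the convexity of $K$ gives $K(\theta,P_\pi)\le M-\log\pi(B)$. Therefore
\begin{equation}
\label{eq_infinite}
K(\theta,P_\pi)=\infty\quad\Longrightarrow\quad\pi\{K(\theta,\cdot)<\infty\}=0 .
\end{equation}
So no prior satisfies (KL) everywhere, and by Theorem \ref{thm_generic} no prior is robust everywhere, for either metric. Moreover, the singleton $V=\{t\theta+(1-t)\theta'\}$ has $S(\theta,V)\le-\log t$ by \eqref{eq_mix} and Theorem \ref{thm_stein}(iii). Part (iii) follows from \eqref{eq_infinite} and Theorem \ref{thm_tolerance}(ii).

{\em The case $C<\infty$.} By Lemma \ref{lem_capacity} there is a $Q\in\Theta$ with $K(\theta,Q)\le C$ for all $\theta$. Let $(\theta_j)$ be $d_{tv}$-dense in $\Theta$, and let $\pi^*$ be a prior charging every point $(1-s)\theta_j+sQ$ with $s\in(0,1)$ rational. Denote the densities of $\theta,\theta_j,Q$ by $p,p_j,q$. Given $\theta$, choose a sequence of indices along which $p_j\to p$ $\lambda$-a.e. The functions $\log\bigl(p/((1-s)p_j+sq)\bigr)$ are bounded above by the $\theta$-integrable function $\log(p/(sq))$. So Fatou's lemma gives, along this sequence,
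\[
\limsup K\bigl(\theta,(1-s)\theta_j+sQ\bigr)\le-\log(1-s).
\]
Thus $\pi^*$ satisfies (KL) everywhere. Condition (T) holds everywhere for $d=d_{Pr}$. It also holds for $d=d_{tv}$ when $\Theta$ is $d_{tv}$-compact, since the two topologies then agree. This proves (i) and the sufficiency in (ii).

It remains to show that if $C<\infty$ and $\Theta$ is not $d_{tv}$-compact, then (T) fails for $d=d_{tv}$ at uncountably many points. Since $\Theta$ is complete, it contains a sequence $(\xi_j)$ with $d_{tv}(\xi_i,\xi_j)\ge2r>0$ for $i\ne j$. The bound $K(\theta^n,Q^n)\le nC$ shows that for each $n$ the densities $d\theta^n/dQ^n$, $\theta\in\Theta$, are uniformly integrable. By the Dunford-Pettis theorem we may assume that $\xi_j$ converges weakly in $L^1(Q)$ to some $\xi$. This limit lies in $\Theta$, which is closed and convex. Discarding at most one term, we have $d_{tv}(\xi_j,\xi)\ge r$.

Fix $\theta'\in\Theta$ with $\theta'\ne\xi$. For $t\in(0,1)$ let $\xi^t:=(1-t)\theta'+t\xi$ and $\xi_j^t:=(1-t)\theta'+t\xi_j$, so that $\xi^t_j\in V_{tr}(\xi^t)$. For each $n$, the measures $(\xi_j^t)^n$ converge to $(\xi^t)^n$ on measurable rectangles. By uniform integrability they converge on all bounded measurable functions. So (T) fails at each of the uncountably many points $\xi^t$. \qed

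\subsection{Proof of Proposition \ref{prop_contamination}}
Let $\mu=P_\theta$. By the proof of Theorem \ref{thm_stein}(iv), no $\phi$ satisfies \eqref{eq_margin}. By the Hahn-Banach theorem, as in Kraft \cite{Kraft}, $\mu^N$ therefore lies in the $d_{tv}$-closed convex hull of $\{P^N_{\theta'}:\theta'\in V\}$ for every $N$.

By Lemma \ref{lem_trim}(c) there are integers $N_1<N_2<\cdots$ with $\mu^\infty(\sup_{n\ge N_k}L_n(\pi)>4^{-k})\le2^{-k}$. Choose a finitely supported prior $\nu_k$ on $V$ such that $M_k:=\int P_{\theta'}^{N_{k+1}}\nu_k(d\theta')$ is within $2^{-k}$ of $\mu^{N_{k+1}}$ in $d_{tv}$. Let $F_k$ be the event that, for some $n\le N_{k+1}$, we have $x_1,\dots,x_n\in X_\mu$ and $L_n(\nu_k)<1/2$. Splitting $F_k$ according to the first such $n$ gives $M_k(F_k)\le\frac12\mu^\infty(F_k)$. Hence $\mu^\infty(F_k)\le2^{1-k}$.

Let $\nu:=\sum_{k\geq1}2^{-k}\nu_k$. By the Borel-Cantelli lemma, a.s.\ for all large $k$ and all $N_k\le n\le N_{k+1}$, we have $L_n(\pi)\le4^{-k}$ and $L_n(\nu)\ge2^{-k-1}$. Thus $L_n(\pi)/L_n(\nu)\to0$ a.s., which proves the assertion. \qed

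\subsection{Proof of Proposition \ref{prop_joint}}
Let $C<\infty$, and take $Q$ and $\pi^*$ from the proof of Theorem \ref{thm_convex}. Fix $\theta$ and $\epsilon$, and let $V:=V_\epsilon(\theta)$. By (T) and the proof of Theorem \ref{thm_stein}(iv), some $h$ admissible for $V$ has $\log h$ bounded and $\int\log h\,d\theta^m>0$. Hence there is an $\eta>0$ such that $S(\mu',V)\ge2\eta$ for all $\mu'=(1-t)\theta+t\theta'$ with $t$ small enough, uniformly in $\theta'$. Choose an atom $\theta^*=(1-s)\theta_j+sQ$ of $\pi^*$ with $K(\theta,\theta^*)\le\eta$. By convexity,
\[
K(\mu',\theta^*)\le\eta+tK(\theta',\theta^*)\le\eta+t(C-\log s)<2\eta
\]
for small $t$. By Theorem \ref{thm_tolerance}(i), $\pi'_n(V)\to0$ $(\mu')^\infty$-a.s.\ whenever $d_{tv}(\pi^*,\pi')<\pi^*(\{\theta^*\})$. By \eqref{eq_pr}, the law of $\pi_n'$ is then eventually within $\epsilon$ of the point mass at $\delta_\theta$. This includes the case $\pi'=\pi^*$, $t=0$, so $\pi^*$ is jointly robust at $\theta$.

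Let $C=\infty$, and fix $\pi$, $\theta$ and $\theta_1\ne\theta$. The proof of Theorem \ref{thm_convex} provides $\theta'\in\Theta$ with $K(\theta',P_\pi)=\infty$. For every $t\in(0,1)$, \eqref{eq_lower} shows that $\mu'=(1-t)\theta+t\theta'$ has $K(\mu',P_\pi)=\infty$. By \eqref{eq_infinite} and Theorem \ref{thm_tolerance}(ii), there are priors arbitrarily close to $\pi$ whose posteriors under $\mu'$ concentrate at $(\mu'+\theta_1)/2$. As $t\to0$ this point tends to $(\theta+\theta_1)/2\ne\theta$. On the other hand, adding a small atom at $\theta$ and taking $t=0$ gives posteriors that concentrate at $\theta$. So $\pi$ is not jointly robust at $\theta$. \qed

\section{Appendix}
\subsection{Trimming a prior}
The following lemma uses only part (i) of Theorem \ref{thm_stein}.

\begin{lem}
\label{lem_trim}
Let $\mu\in\M(X)$, let $c\in\R$, and let $\sigma$ be a finite measure on $\Theta$.
\begin{enumerate}
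\item[(a)] The set $\{Q\in\M(X):K(\mu,Q)>c\}$ is a union of weakly open sets $U$, each satisfying $S(\mu,\{\theta:P_\theta\in U\})\ge c$.
\item[(b)] For every $\eta>0$ there is a measurable set $A$ with $\sigma(\Theta\setminus A)\le\sigma\{K(\mu,\cdot)\le c\}+\eta$ and $\limsup_nn^{-1}\log L_n(\sigma|_A)\le-c$ a.s.
\item[(c)] If $\sigma\{\theta:P_\theta=\mu\}=0$, then $L_n(\sigma)\to0$ a.s.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The Donsker-Varadhan formula \cite[Lem.~1.4.3]{DupuisEllis}, applied in the Polish space containing $X$, states that $K(\mu,Q)$ is the supremum of $\int g\,d\mu-\log\int e^g\,dQ$ over bounded continuous $g$. Let $U_g$ be the open set of $Q$ for which this expression exceeds $c$. The function $h=\exp(g-\int g\,d\mu+c)$ satisfies $\int h\,dQ\le1$ for $Q\in U_g$, and $\int\log h\,d\mu=c$.

(b) Since $\M(X)$ is separable and metrizable in the weak topology, countably many of the sets $U_g$ have the same union as all of them. Let $A$ be the preimage of a sufficiently large finite union, and apply Theorem \ref{thm_stein}(i) to each of its pieces.

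(c) Given $\eta>0$, part (b) with a small $c>0$ gives a set $A$ with $\sigma(\Theta\setminus A)\le2\eta$ and $L_n(\sigma|_A)\to0$ a.s. By Fatou's lemma, the a.s.\ limit of the supermartingale $L_n(\sigma)$ has expectation at most $2\eta$.
\end{proof}

\subsection{Capacity and information radius}
The last lemma is a form of a classical result, see Kemperman \cite{Kemperman} and Haussler \cite{Haussler}. We include the proof because we need the center $Q$ to belong to the model.

\begin{lem}
\label{lem_capacity}
Let $\Theta$ be a closed convex model. Then $C(\Theta)\le\sup_\theta K(\theta,Q)$ for every $Q\in\M(X)$. If $C(\Theta)<\infty$, equality holds for some $Q\in\Theta$.
\end{lem}
\begin{proof}
For finitely supported $\nu$ we have $\int K(\theta,Q)\,\nu(d\theta)=I(\nu)+K(P_\nu,Q)$, which gives the inequality. The same identity shows that $\bar\nu=(1-s)\nu+s\nu'$ satisfies
\[
I(\bar\nu)=(1-s)\bigl[I(\nu)+K(P_\nu,P_{\bar\nu})\bigr]+s\bigl[I(\nu')+K(P_{\nu'},P_{\bar\nu})\bigr].
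\]
Suppose that $I(\nu_j)\to C:=C(\Theta)<\infty$. Taking $s=1/2$ and using Pinsker's inequality, we see that $P_{\nu_j}$ is $d_{tv}$-Cauchy. Let $Q\in\Theta$ be its limit. Taking $\nu=\nu_j$ and $\nu'=\delta_\theta$ gives
\[
C\ge(1-s)I(\nu_j)+sK\bigl(\theta,(1-s)P_{\nu_j}+s\theta\bigr).
\]
By lower semicontinuity $K(\theta,(1-s)Q+s\theta)\le C$ for every $s\in(0,1)$, and letting $s\to0$ gives $K(\theta,Q)\le C$.
\end{proof}

\end{document}
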